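# Outliers in High-Order System Identification: the Sharp Exponent for Toeplitz Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a system of order $m$ from $n$ outputs by $\ell_1$ minimization, when the input is white Gaussian noise and the outliers may depend on the input. For fixed $m$, Xu, Bai and Cho guaranteed the correction of a positive fraction of outliers, smaller than $1/(2m-1)$. We determine the correctable fraction $\beta$ on the logarithmic scale when $m$ grows with $n$. It is bounded below by an absolute constant once $n$ is a large multiple of $m\log(2m)$. For $m\ll n\ll m\log m$ we prove the matching upper and lower bounds
$$\log(1/\beta)=(1+o(1))\min\Big\{2\sqrt{m\log m/n},\ \log\log n\Big\}.$$
For every $\epsilon>0$, a data length proportional to $m$ suffices to correct $n/(\log n)^{1+\epsilon}$ arbitrary outliers, and the exponent $1$ is optimal. The guarantees are stable under observation noise.

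## 1. Introduction

A finite impulse response system with parameter vector $\mathbf x\in\mathbb R^m$, driven by an input sequence $(h_t)$, produces the output $H\mathbf x$, where
$$H=(h_{t-j})_{1\le t\le n,\ 0\le j<m}\tag{1.1}$$
is a Toeplitz matrix and $n\ge m$. What is recorded is
$$\mathbf y=H\mathbf x+\mathbf e+\mathbf w,\tag{1.2}$$
where $\mathbf w$ is noise and $\mathbf e$ is a sparse vector of outliers of arbitrary size. The least absolute deviation estimate solves
$$\min_{\mathbf x}\|\mathbf y-H\mathbf x\|_1.\tag{1.3}$$
Let $k^*(H)$ be the largest $k$ such that, when $\mathbf w=0$, the true parameter is the unique solution of (1.3) for every $\mathbf x$ and every $\mathbf e$ with at most $k$ non-zero entries. We call $\beta(H)=k^*(H)/n$ the correctable fraction.

For matrices with independent Gaussian entries, a constant fraction is correctable when $n$ is proportional to $m$ [5], and the threshold approaches $0.239\ldots$ as $n/m$ grows [8, 12]. For the matrix (1.1) with Gaussian input, Xu, Bai and Cho [18] proved that a positive fraction is correctable when $m$ is fixed and $n\to\infty$. Their condition forces this fraction to be less than $1/(2m-1)$. Bako [1] gives computable guarantees for a given regressor matrix. Kim and Lavaei [13] estimate $m$ Markov parameters by $\ell_1$ minimization in a related model. There the state is attacked at random times with probability $O(1/m)$, and the data length is of order $m^3\log m$. For a different structured ensemble, Cherapanamjeri and Nelson [6] show that $O(\log^5m)$ stacked randomized Hadamard transforms act on all vectors like a Gaussian matrix.

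In this paper we remove the dependence on $m$ from the fraction in [18] when $n\gtrsim m\log m$. Our main contribution concerns shorter data records. There the correctable fraction first decays like $\exp(-(2+o(1))\sqrt{m\log m/n})$, and then stops decaying at $(\log n)^{-1+o(1)}$. The second phase is not visible from the conditioning of $H$. Indeed, Onatski and Kargin [16] proved that for $n$ proportional to $m$, the smallest singular value of $H/\sqrt n$ tends to zero faster than every power of $1/\log n$.

Restricted isometry results for random convolutions, such as [14], concern sparse signals and wide matrices. Here $\mathbf x$ is arbitrary, and the question is whether the range of a tall matrix contains a nearly sparse vector. This is closer to the selection of a proportion of characters [17, 10, 4], from which we borrow one tool.

Section 2 states the main theorem and proves the first lower bound. Section 3 treats short data lengths, and Section 4 proves the upper bound. Section 5 adds observation noise, and Section 6 concludes.

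## 2. With Outliers Only

Throughout, $h_t$, $t\in\mathbb Z$, are i.i.d. $N(0,1)$, and
$$L=n/m,\qquad \lambda=\sqrt{m\log m/n}.$$
"With high probability" means with probability tending to $1$ as $n\to\infty$, uniformly in $m$.

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there are constants $L_0,c,C>0$ with the following properties.*

*(a) If $n\ge L_0m$, then with probability at least $1-Cm^{-c}e^{-cn/m}$,*
$$k^*(H)\ge\lfloor c\,n\,e^{-(2+\epsilon)\lambda}\rfloor .$$

*(b) If $n\ge L_0m$, then with high probability $k^*(H)\ge n/(\log n)^{1+\epsilon}$.*

*(c) If $n\ge m$, then with high probability*
$$k^*(H)\le Cn\Big(e^{-(2-\epsilon)\lambda}+\frac{(\log\log n)^2}{\log n}\Big).$$

*Consequently, if $n/m\to\infty$ and $n=o(m\log m)$, then*
$$\frac{\log(1/\beta(H))}{\min\{2\lambda,\log\log n\}}\to1\quad\text{in probability}.$$

**Remark.** For fixed $m$, part (a) gives exponentially small failure probability, as in [18], with a fraction independent of $m$. For a target fraction $\beta_m\to0$ with $\beta_m\ge(\log m)^{-0.99}$, parts (a) and (c) place the critical data length at
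$$n=(4+o(1))\,\frac{m\log m}{\log^2(1/\beta_m)}.$$

We begin with the plan of the proof. It rests on the standard recovery criterion, in which $v_K$ is the restriction of $v$ to $K$.

**Theorem 2.2** (see [18, Theorem 2.2])**.** *We have $k^*(H)\ge k$ if and only if $\|(Hz)_K\|_1<\frac12\|Hz\|_1$ for all $z\ne0$ and all $|K|\le k$.*

The matrix $H$ has full column rank almost surely, and adding columns cannot increase $k^*$.

For (a) we need a lower bound on $\|Hz\|_1$ that is uniform in $z$. A net of the whole sphere is too large for this purpose. We instead split $z$ into frequency bands, each of which has a small net (Lemma 2.5). The output in one band is unlikely to be close to any prescribed signal (Lemmas 2.4 and 2.6). A martingale then shows that different bands cannot cancel each other (Lemma 2.7).

**Conventions.** Fix $0<\epsilon\le1/20$. It suffices to prove the theorem with a constant multiple of $\epsilon$ in place of $\epsilon$. Constants $c,C$ depend only on $\epsilon$, and "large" means larger than such a constant.

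Let $\mathcal P_a$ be the space of complex sequences supported in $[0,a]$, and let $\hat f(\omega)=\sum_tf_te^{-\mathrm i\omega t}$. Frequencies lie on the circle $\mathbb R/2\pi\mathbb Z$, and norms on the circle use the measure $d\omega/2\pi$. Thus $Hz=(h*z)_{[1,n]}$ with $z\in\mathcal P_{m-1}$. Vectors are extended by zero when needed.

We use Gaussian concentration [15] in the following form: a $\sigma$-Lipschitz function $F$ of a standard Gaussian vector satisfies $Ee^{F-EF}\le e^{\sigma^2/2}$ and $P(F>EF+t)\le e^{-t^2/2\sigma^2}$.

For $f\in\mathcal P_a$ and disjoint arcs $A$ of length $l$,
$$\sum_A\sup_A|\hat f|^2\le(2\pi/l+4\pi a)\|f\|_2^2.\tag{2.1}$$
This follows by applying $\sup_AG\le l^{-1}\int_AG+\int_A|G'|$ to $G=|\hat f|^2$.

Put $N=n+2m$, $\theta_j=2\pi j/N$ and $\gamma_j=N^{-1/2}\sum_{t=1-2m}^nh_te^{-\mathrm i\theta_jt}$. For $f\in\mathcal P_{2m}$, the sequence $h*f$ agrees on $[1,n]$ with a circular convolution of length $N$. Hence
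$$\|(h*f)_{[1,n]}\|_2^2\le\sum_{j=0}^{N-1}|\gamma_j|^2|\hat f(\theta_j)|^2.\tag{2.2}$$

**Lemma 2.3.** *With probability at least $1-e^{-L}/m$, every arc $A$ of length $2\pi/m$ and every $f\in\mathcal P_{2m}$ satisfy*
$$\sum_{\theta_j\in A}|\gamma_j|^2\le CL(1+\lambda)^2,\qquad \|(h*f)_{[1,n]}\|_2\le C(1+\lambda)\sqrt n\,\|f\|_2 .$$

**Proof.** Divide the circle into $m$ equal arcs. On each, the square root of the sum is a $1$-Lipschitz function of $h$ with mean at most $\sqrt{L+3}$. Apply concentration with $t^2/2=L+2\log m=L(1+2\lambda^2)$ and take a union bound. Every arc of length $2\pi/m$ is covered by two of these arcs, which proves the first bound. The second follows from (2.1) and (2.2). ∎

The next inequality determines the constant $2$ in Theorem 2.1.

**Lemma 2.4.** *Let $M\ge1$ be an integer and $f\in\mathcal P_M$. If $\max|\hat f|\ge e^u$ with $u>0$, then*
$$\int_{-\pi}^{\pi}\log^+|\hat f(\omega)|\,d\omega\ge\frac{\pi u^2}{M(1+u^2/M^2)}.$$

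**Proof.** By modulation, assume that the maximum is at $0$. The function $U(\zeta)=\log^+|e^{\mathrm iM\zeta/2}\hat f(\zeta)|$ is subharmonic on $\mathbb C$ and at most $\frac M2|\operatorname{Im}\zeta|+O(1)$.

For $r>0$, remove the real rays $|x|\ge r$ from the plane. On the remaining domain $\operatorname{Re}\sqrt{r^2-\zeta^2}$ is harmonic, is at least $|\operatorname{Im}\zeta|$, and vanishes on the rays. So $U-\frac M2\operatorname{Re}\sqrt{r^2-\zeta^2}$ is subharmonic and bounded above. Harmonic measure at $0$ is the image under $x\mapsto1/x$ of the arcsine law on $[-1/r,1/r]$. Therefore
$$u\le\frac{Mr}2+\int_{|x|>r}U(x)\frac{r\,dx}{\pi|x|\sqrt{x^2-r^2}}.$$
Average over $r\in(0,a)$. The averaged kernel is at most $(\pi a)^{-1}\min\{1,a^2/x^2\}$, and its $2\pi$-periodization is at most $(1+a^2/4)/(\pi a)$. Thus
$$u\le\frac{Ma}4+\frac{1+a^2/4}{\pi a}\int_{-\pi}^\pi U.$$
Take $a=2u/M$. ∎

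**Frequency bands.** A *level* is a large number $\Lambda\le m^{1/4}$. Given a level, set
$$\delta=e^{-\Lambda},\quad\eta=e^{-6\Lambda/\epsilon},\quad D=\lceil7\Lambda/\epsilon\rceil,\quad q=\lfloor\epsilon m/(2D)\rfloor,\quad\rho=e\pi/q,\quad M=\lfloor(1+2\epsilon)m\rfloor .$$
Then $c\Lambda/m\le\rho\le C\Lambda/m$. For integers $0\le b\le\pi/\rho$ let $\omega_b=b\rho$ and $A_b=[\omega_b-3\rho,\omega_b+3\rho]$. There are at most $m$ such *bands*. Let $\Pi_b$ be the Fourier multiplier $1_{A_b}$.

As $b$ runs through one residue class modulo $7$, the sets $A_b\cup-A_b$ are disjoint. Hence *the families of Gaussian processes $(h*\Pi_bg)_g$ are independent for these $b$.*

Let $G$ be the kernel $\big(\sin(q\omega/2)/(q\sin(\omega/2))\big)^{2D}$, normalized so that $\int_{-\pi}^\pi G=1$. Before normalization it is a nonnegative trigonometric polynomial of degree less than $Dq$ with value $1$ at $0$, so its integral is at least $\pi/(Dq)$. It is also bounded by $(\pi/(q|\omega|))^{2D}$. Consequently
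$$\int_{|\omega|>\rho}G\le2e^{1-2D}\le\eta^2/5 .$$
Delaying the coefficients of $G*1_{[\omega_b-2\rho,\omega_b+2\rho]}$ gives a filter $\psi_b\in\mathcal P_{\epsilon m}$ for which $|\hat\psi_b|$ equals this function. No point lies in more than five of these arcs, and so
$$\begin{gathered}
|\hat\psi_b|\le1,\qquad|\hat\psi_b|\ge\tfrac12\ \text{ on }[\omega_b-\rho,\omega_b+\rho],\\
\sum_b|\hat\psi_b|\le5,\qquad\sum_b|\hat\psi_b|1_{A_b^c}\le\eta^2,\\
\|\psi_b\|_2\le\sqrt\rho,\qquad\|\psi_b-\Pi_b\psi_b\|_2\le\eta^2\sqrt\rho,\qquad\|\psi_b\|_1\le C\sqrt\Lambda .
\end{gathered}\tag{2.3}$$

Call $f\in\mathcal P_M$ *$b$-narrow* if $\|f-\Pi_bf\|_2\le\eta\|f\|_2$. Let $\mathcal S_b$ be the set of $b$-narrow $f$ with $1\le\|f\|_2\le2$. Every $f\in\mathcal S_b$ satisfies
$$|\hat f|\le C\eta^{2/3}\sqrt m\quad\text{outside }A_b.\tag{2.4}$$
Indeed, $|\hat f'|\le Cm^{3/2}$. If $|\hat f|$ takes the value $t$ outside $A_b$, it therefore stays above $t/2$ on an arc of length $ctm^{-3/2}$ outside $A_b$. This gives $t^3m^{-3/2}\le C\eta^2$.

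**Lemma 2.5.** *There are deterministic sets $\mathcal N_b\subset\mathcal S_b$ with $|\mathcal N_b|\le e^{C\Lambda^2}$ such that the following holds whenever $1+\lambda\le e^{\Lambda/\epsilon}$. With probability at least $1-2e^{-L}/m$, the bounds of Lemma 2.3 hold, and for every $b$ and $f\in\mathcal S_b$ some $g\in\mathcal N_b$ satisfies*
$$\|(h*f-h*\Pi_bg)_{[1,n]}\|_1\le\delta^2n .$$

**Proof.** The Hermitian form $\|\Pi_bf\|_2^2$ on $\mathcal P_M$ has trace $3(M+1)\rho/\pi\le C\Lambda$. The span $V$ of its eigenvectors with eigenvalue at least $1/2$ thus has dimension at most $C\Lambda$. Each $f\in\mathcal S_b$ lies within $3\eta$ of $V$.

Let $\mathcal N_b$ be a maximal $10\eta$-separated subset of $\mathcal S_b$. Its projection on $V$ is $4\eta$-separated, so comparing volumes gives $|\mathcal N_b|\le(1+1/\eta)^{2\dim V}\le e^{C\Lambda^2}$.

If $\|f-g\|_2\le10\eta$, Lemma 2.3 bounds $\|(h*(f-g))_{[1,n]}\|_2$ by $C(1+\lambda)\eta\sqrt n$. For $g\in\mathcal N_b$, the Gaussian vector $(h*(g-\Pi_bg))_{[1,n]}$ has expected norm at most $2\eta\sqrt n$. By (2.4), its covariance has operator norm at most $C\eta^{4/3}m$. Its norm therefore exceeds $3\eta^{1/3}\sqrt n$ with probability at most $\exp(-cL\eta^{-2/3})$.

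Since $L\eta^{-2/3}\ge(L+\log m)e^{2\Lambda/\epsilon}$, the sum of these probabilities over $b$ and $g$ is at most $e^{-L}/m$. The two errors add up to at most $\delta^2\sqrt n$, and Cauchy–Schwarz finishes the proof. ∎

Put $\kappa_b=1$ if $A_b\subset(0,\pi)$, and $\kappa_b=1/2$ for the remaining bands, of which there are at most eight.

**Lemma 2.6.** *Let $L$ be large and let $I\subset[1,n]$ be an interval with $|I|\ge n/8$. For every $g\in\mathcal S_b$ and $\mu\in\mathbb C^I$,*
$$P\big(\|(h*\Pi_bg)_I-\mu\|_1\le\delta n\big)\le\exp\big(-\kappa_b(1-3\epsilon)\Lambda^2|I|/m\big).$$

**Proof.** Let $s=\lfloor\pi/(3\rho)\rfloor$ and $\nu=\lfloor|I|/s\rfloor$. The interval $I$ contains $s$ disjoint progressions of step $s$ and length $\nu$. On the event in question, at least half of them carry $\ell_1$ norm at most $2\delta n/s\le32\delta\nu$. By Markov's inequality it suffices, at the cost of a factor $2$, to bound $P(\|Y-\mu'\|_1\le32\delta\nu)$. Here $Y$ is the restriction of $h*\Pi_bg$ to one progression and $\mu'$ is fixed.

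Let $\Sigma=EYY^*$ and $\Sigma'=EYY^T$. Let $W$ be an independent standard complex Gaussian vector in $\mathbb C^\nu$. The density of $Y+\delta W$ is at most
$$(\pi\delta^2)^{-\nu}\det\left(\mathrm{Id}+\delta^{-2}\begin{pmatrix}\Sigma&\Sigma'\\ \overline{\Sigma'}&\overline\Sigma\end{pmatrix}\right)^{-1/2}\le(\pi\delta^2)^{-\nu}\det(\mathrm{Id}+\delta^{-2}\Sigma)^{-\kappa_b}.$$
For $\kappa_b=1$ this holds because $\Sigma'=0$. For $\kappa_b=1/2$ it holds because the Schur complement of the first block is at least $\mathrm{Id}$.

We have $\|W\|_1\le2\nu$ with probability at least $1/2$, and an $\ell_1$ ball of radius $34\delta\nu$ in $\mathbb C^\nu$ has volume at most $(C\delta^2)^\nu$. The required probability is thus at most
$$C^\nu\det(\mathrm{Id}+\delta^{-2}\Sigma)^{-\kappa_b}.\tag{2.5}$$

Since $s|A_b|\le2\pi$, the Toeplitz matrix $\Sigma$ has symbol $|\hat g(\omega)|^2/s$ at the points $s\omega$, $\omega\in A_b$, and zero elsewhere. Put $F=\hat g/(\delta\sqrt s)$. By (2.4), $|F|\le1$ outside $A_b$. From $\|\Pi_bg\|_2^2\ge1/2$ we get $\max|\hat g|^2\ge s/2$, so $\max|F|\ge e^{\Lambda-1}$.

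Szegő's inequality [9] states that a $\nu\times\nu$ Toeplitz matrix with bounded positive symbol $w$ has $\log\det\ge\frac\nu{2\pi}\int\log w$. With Lemma 2.4 it gives
$$\log\det(\mathrm{Id}+\delta^{-2}\Sigma)\ge\frac{\nu s}{2\pi}\int_{A_b}\log(1+|F|^2)\ge\frac{\nu s}\pi\int_{-\pi}^\pi\log^+|F|\ge\frac{(|I|-s)(\Lambda-1)^2}{M(1+\Lambda^2/M^2)}.$$
Insert this in (2.5), and use $s\le m$ and $\nu\le C\Lambda|I|/m$. ∎

We now combine the bands. The idea of exposing the components of a vector in decreasing order of size is taken from [6]. The concentration estimates used there are unavailable at our data lengths, so we construct a test vector instead.

**Lemma 2.7.** *Let $L$ and $m$ be large. With probability at least $1-3m^{-\epsilon}e^{-L}$, every $z\in\mathbb R^m$ satisfies*
$$\|Hz\|_1\ge c\,n\,e^{-(1+10\epsilon)\lambda}\|z\|_2,\qquad\|Hz\|_2\le C(1+\lambda)\sqrt n\,\|z\|_2 .$$

**Proof.** Use the level $\Lambda=(1+8\epsilon)\lambda+\Lambda_*$, with $\Lambda_*$ a large constant, and let $I=[m+1,n]$. Let $\mathcal E$ be the event that the conclusions of Lemma 2.5 hold and some unit vector $z$ has $\|Hz\|_1<ne^{-(1+\epsilon)\Lambda}$. It suffices to show that $P(\mathcal E)\le e^{-\epsilon L\Lambda^2}$, since this is at most $m^{-\epsilon}e^{-L}$.

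Suppose otherwise, and let $Q=P(\cdot\mid\mathcal E)$. On $\mathcal E$, let $z$ be the first such vector in a fixed countable dense subset of the sphere, and put $v=Hz$.

*Step 1: labels.* Let $f_b=\psi_b*z$. Since $|\hat z|$ is even, (2.3) gives $1/8\le\sum_b\|f_b\|_2^2\le5$. The $f_b$ that are not $b$-narrow contribute at most $\eta^2$ to this sum. Those with norm below $1/m$ contribute at most $1/m$. Among the remaining bands, some residue class modulo $7$ therefore contributes at least $1/60$.

List the remaining bands of this class as $b_1,\dots,b_R$, in decreasing order of $\|f_b\|_2$. Let $a_r$ be the power of two with $a_r\le\|f_{b_r}\|_2<2a_r$. Let $g_r\in\mathcal N_{b_r}$ approximate $f_{b_r}/a_r$ as in Lemma 2.5. We call $\alpha_r=(b_r,a_r,g_r)$ a label.

For any label $\alpha=(b,a,g)$ put $Y(\alpha)=(h*\Pi_bg)_I$, and write $Y_r=Y(\alpha_r)$. Then
$$\tfrac1{240}\le\sum_ra_r^2\le5,\qquad\|(\psi_{b_r}*v)_I-a_rY_r\|_1\le a_r\delta^2n.\tag{2.6}$$
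For $R<r\le m$ use an empty label, with $a_r=0$ and $Y_r=0$. Define
$$\mathcal G_r=\sigma(\alpha_1,Y_1,\dots,\alpha_{r-1},Y_{r-1},\alpha_r),\qquad\mu_r=E_Q[Y_r\mid\mathcal G_r].$$
There are deterministic Borel functions with $\mu_r=\mu_{\alpha_1\dots\alpha_r}(Y_1,\dots,Y_{r-1})$, $Q$-almost surely. We take them to be zero for label sequences that have $Q$-probability zero.

*Step 2: the $Y_r$ cannot all be predicted.* Let $p_b=\exp(-\kappa_b(1-4\epsilon)L\Lambda^2)$. Consider a *deterministic* word $w=(\alpha_1,\dots,\alpha_j)$ of non-empty labels whose bands are distinct and congruent modulo $7$. Let $\chi_r$ be the indicator of
$$\big\|Y(\alpha_r)-\mu_{\alpha_1\dots\alpha_r}\big(Y(\alpha_1),\dots,Y(\alpha_{r-1})\big)\big\|_1\le\delta n .$$
Under $P$ the $Y(\alpha_r)$ are independent. By Lemma 2.6, $\chi_r=1$ has conditional probability at most $p_{b_r}$ given the earlier vectors. Hence
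$$Z(w)=\prod_{r\le j}p_{b_r}^{\,1-\epsilon-\chi_r}\qquad\text{satisfies}\qquad E_PZ(w)\le\prod_{r\le j}2p_{b_r}^{1-\epsilon}.$$

Let $\Theta$ be the sum of $p_b^{1-\epsilon}$ over all non-empty labels. Our choice of $\Lambda$ gives $\log m\le(1-8\epsilon)L\Lambda^2$, so for large $L$
$$\Theta\le(\log_2m+2)\,e^{C\Lambda^2}\big(me^{-(1-5\epsilon)L\Lambda^2}+8e^{-(1-5\epsilon)L\Lambda^2/2}\big)\le\tfrac18e^{-\epsilon L\Lambda^2}.$$
Thus $P(\exists w:Z(w)\ge1)\le\sum_{j\ge1}(2\Theta)^j\le4\Theta\le P(\mathcal E)/2$.

With $Q$-probability at least $1/2$, then, every word has $Z(w)<1$. This inequality implies $\sum_{r\le j}(1-\chi_r)\ge\epsilon j/2$. Apply it to all prefixes of the random word from Step 1. As $a_r$ is non-increasing, summation by parts gives $\sum_ra_r^2(1-\chi_r)\ge\frac\epsilon2\sum_ra_r^2$. We conclude that
$$E_Q\sum_ra_r^2\|Y_r-\mu_r\|_1\ge c\delta n.\tag{2.7}$$

*Step 3: the test vector.* Let $\sigma_r$ be the entrywise complex sign of $Y_r-\mu_r$, and let $\xi_r=\sigma_r-E_Q[\sigma_r\mid\mathcal G_r]$. The entries of $\xi_r$ have modulus at most $2$, and
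$$E_Q[\langle Y_r,\xi_r\rangle\mid\mathcal G_r]=E_Q[\|Y_r-\mu_r\|_1\mid\mathcal G_r].$$
Define
$$u_t=\sum_ra_r\sum_{t'\in I}\overline{\psi_{b_r}(t'-t)}\,\xi_r(t'),\qquad1\le t\le n .$$
Then $\langle v,u\rangle=\sum_ra_r\langle(\psi_{b_r}*v)_I,\xi_r\rangle$. By (2.6) and (2.7),
$$|E_Q\langle v,u\rangle|\ge c\delta n-10\delta^2n .$$

Each $u_t$ is a sum of $Q$-martingale differences, bounded by the $\mathcal G_r$-measurable quantities $Ca_r\sqrt\Lambda$. Since $\sum_r a_r^2\le5$, the Azuma–Hoeffding inequality gives $(E_Q|u_t|^\Lambda)^{1/\Lambda}\le C\Lambda$.

Let $\|\cdot\|_{(p)}$ be the $L^p$ norm for the product of $Q$ and the uniform measure on $[1,n]$. By the definition of $\mathcal E$, we have $\|v\|_{(1)}\le e^{-(1+\epsilon)\Lambda}$ and $\|v\|_{(2)}\le C\Lambda$. Hölder's inequality yields
$$ce^{-\Lambda}\le\|v\|_{(1)}^{1-2/\Lambda}\|v\|_{(2)}^{2/\Lambda}\|u\|_{(\Lambda)}\le C\Lambda e^{-(1+\epsilon)\Lambda}.$$
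These constants do not depend on $\Lambda_*$, so a large $\Lambda_*$ gives a contradiction. ∎

**Proof of Theorem 2.1(a).** If $m$ is not large, add columns until it is. This changes only the constants. By Lemma 2.7 and Cauchy–Schwarz,
$$\|(Hz)_K\|_1\le\tfrac14\|Hz\|_1\quad\text{for all }z\tag{2.8}$$
whenever $|K|\le cne^{-(2+21\epsilon)\lambda}$. Apply Theorem 2.2. ∎

## 3. Extension to Short Data Lengths

When $n$ is proportional to $m$, the vector $Hz$ can be very small compared with $z$. We therefore compare the two norms of $Hz$ directly.

**Theorem 3.1.** *Let $L_0$ be large and $k=n/(\log n)^{1+12\epsilon}$. If $n\ge L_0m$, then with high probability*
$$\|Hz\|_1\ge\sqrt k\,\|Hz\|_2\qquad\text{for all }z\in\mathbb R^m .$$

By adding columns we may assume $m=\lfloor n/L_0\rfloor$. In this section $n$ is large. Let
$$\mathcal C=\{x\in\mathbb R^n:\|x\|_2\le1,\ \|x\|_1\le\sqrt k\}.$$
We must show that no unit vector in the range of $H$ lies in $\mathcal C$.

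We will build a causal filter $\phi$ that removes the frequencies poorly excited during the first quarter of the record. It hardly changes vectors in $\mathcal C$, and it makes $\phi*z$ a stable function of the first quarter of $Hz$. The later inputs, which are independent of this function, then finish the proof.

The first tool is a variant of the entropic descent argument of Burstein, Iosevich and Krause [3, 4], combined with the decomposition by magnitudes of Bourgain [2] and Haviv and Regev [11]. We prove the form that we need.

**Lemma 3.2.** *Let $X_1,\dots,X_B\in[-1,1]^n$ with $B\le3n$, and let $0<\tau\le1/2$. Let $\zeta_j$ be independent random variables with $Ee^{\zeta_j+\tau|\zeta_j|}\le1$. With probability at least $1-1/n$,*
$$\sum_j\zeta_j\langle X_j,x\rangle^2\le C\tau^{-2}k\log n\log\log n\qquad\text{for all }x\in\mathcal C .$$

**Proof.** Given $x$, add a constant to all entries of $(x^+,x^-)/\sqrt k$ to obtain a probability vector $p$ on $2n$ points. With $\tilde X_j=(X_j,-X_j)$ we have $\langle\tilde X_j,p\rangle=\langle X_j,x\rangle/\sqrt k$. The relative entropy of $p$ with respect to the uniform vector is at most $\log(2n\|p\|_2^2)\le\log(8n/k)$.

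Start with $p'$ uniform and run stages $l=1,2,\dots$, with $t_l=\tau2^{-l}/4$. During stage $l$, as long as some index and sign satisfy $\pm\langle\tilde X_j,p-p'\rangle>t_l$, multiply $p'$ entrywise by $e^{\pm t_l\tilde X_j}$ and normalize. By Hoeffding's lemma, each update lowers the relative entropy of $p$ with respect to $p'$ by at least $t_l^2/2$. The numbers $J_l$ of updates therefore satisfy
$$\sum_l4^{-l}J_l\le32\tau^{-2}\log(8n/k).\tag{3.1}$$

Assign $j$ to the first stage $l$ at whose end $|\langle\tilde X_j,p'\rangle|\ge2^{-l}$. Such a stage exists exactly when $\langle X_j,x\rangle\ne0$. Put $u_j^{(l)}=\langle\tilde X_j,p'\rangle^2$ for that stage and $u_j^{(l)}=0$ for all others. Then $u_j^{(l)}\le9\cdot4^{-l}$, and at the assigned stage $|\langle\tilde X_j,p\rangle^2-u_j^{(l)}|\le\tau u_j^{(l)}$. Hence
$$k^{-1}\sum_j\zeta_j\langle X_j,x\rangle^2\le\sum_l\sum_j(\zeta_j+\tau|\zeta_j|)u_j^{(l)}.$$

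The vector $u^{(l)}$ is determined by a word of length $n_l=\sum_{l'\le l}(J_{l'}+1)$ in $2B+1$ symbols, one of which marks the end of a stage. For a fixed word, Jensen's and Markov's inequalities show that the inner sum exceeds $9\cdot4^{-l}y$ with probability at most $e^{-y}$. Take $y=n_l\log(2n(2B+1))$. The sum of these probabilities over all words is at most $1/n$.

Outside this event the double sum is at most $C\log n\sum_l4^{-l}(J_l+1)$. Now use (3.1). ∎

We use the levels $\Lambda_i=2^i\epsilon\log\log n$ for $0\le i\le d$, where $d$ is the first index with $\Lambda_d\ge2\sqrt{\log n}$. Thus $d$ is of order $\log\log n$, and $1+\lambda\le e^{\Lambda_i/\epsilon}$ for every $i$. A subscript $i$ marks the parameters of level $\Lambda_i$.

Let $h'$ and $h''$ be independent standard Gaussian sequences with $h=h'$ on $t\le n/4$ and $h=h''$ on $t>n/4$. Let $I=(2m,n/4]$. Call band $b$ of level $i$ *bad* if
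$$\|(h'*\Pi_bg)_I\|_1\le\delta_in\quad\text{for some }g\in\mathcal N_b,$$
and *good* otherwise. Let $B_i$ consist of the frequencies $\pm\omega_b$ of the bad bands, and let $S_i$ be its closed $\rho_i$-neighbourhood.

**Lemma 3.3.** *With high probability, the conclusions of Lemma 2.5 hold for $h'$ at every level, and:*

*(i) $B_d$ is empty;*

*(ii) every arc of length $(\log n)^5/m$ contains at most $C\log n$ points of each $B_i$;*

*(iii) for all $i$, all $x\in\mathcal C$ and all real $\alpha$,*
$$\Lambda_i^2\sum_{\theta\in B_i}|\hat x(\theta+\alpha)|^2\le n(\log n)^{-11\epsilon}.$$

**Proof.** Lemma 2.5 fails at some level with probability at most $2(d+1)/m$. By Lemma 2.6 and the size of $\mathcal N_b$, a band of level $i$ is bad with probability at most $e^{-\Lambda_i^2}$, provided $L_0$ is large. This gives (i).

Within one residue class modulo $7$, the indicators $\chi_b$ of the bad bands are independent. A given arc of the length in (ii) contains $\log n$ or more bad centres of one class with probability at most $((\log n)^5e^{-\Lambda_0^2})^{\log n}\le n^{-3}$. A union bound over classes, levels and a cover of the circle gives (ii).

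For (iii), apply Lemma 3.2 to each class, with
$$\tau=\tfrac12,\qquad\zeta_b=\tfrac13\Lambda_i^2\chi_b-2e^{-\Lambda_i^2/2},$$
once for $X_b=(\cos\omega_bt)_t$ and once for $X_b=(\sin\omega_bt)_t$. The moment condition holds because $\zeta_b+|\zeta_b|/2\le\Lambda_i^2\chi_b/2-e^{-\Lambda_i^2/2}$. By (2.1), $\sum_b|\hat x(\omega_b)|^2\le Cn$. For $\alpha=0$, the left side of (iii) is thus at most
$$Cne^{-\Lambda_0^2/2}+Ck\log n\log\log n .$$
For general $\alpha$, apply this bound to $(x_t\cos\alpha t)_t$ and $(x_t\sin\alpha t)_t$, both of which lie in $\mathcal C$. ∎

In the next two lemmas we fix $h'$ as in Lemma 3.3.

**Lemma 3.4.** *There are real filters $\phi_i\in\mathcal P_{\epsilon m/d}$, $0\le i<d$, determined by $h'$, such that $|\hat\phi_i|\le1$ everywhere and $|\hat\phi_i|\le3e^{-5\Lambda_i}$ on $S_i$. The filter $\phi=\phi_0*\cdots*\phi_{d-1}$ satisfies*
$$\sup_{x\in\mathcal C}\|x-\phi*x\|_2\le(\log n)^{-\epsilon}.$$

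**Proof.** Write $\Lambda=\Lambda_i$, $l=\lfloor\epsilon m/d\rfloor$ and $r=e^{-5\Lambda/l}$. Then $1-r$ is of order $d\Lambda/m$, and so exceeds $\rho_i$. Define
$$\Phi(w)=\exp\Big(-10\Lambda\sum_{\theta\in B_i}\frac{1-r}{1-re^{\mathrm i\theta}w}\Big)=\sum_{t\ge0}\Phi_tw^t .$$
The coefficients are real. Every fraction has positive real part for $|w|<1/r$, so $|\Phi|\le1$ there. For $w=e^{-\mathrm i\omega}$ with $|\omega-\theta|\le1-r$, the fraction indexed by $\theta$ has real part at least $1/2$. Hence $|\Phi(e^{-\mathrm i\omega})|\le e^{-5\Lambda}$ on $S_i$.

We truncate $\Phi$ by the classical method of Babenko for bounded analytic functions. Set
$$\phi_i(t)=\Phi_t\,\frac{1-r^{2(l-t)}}{1+r^l},\qquad0\le t\le l .$$
Then
$$\Phi(e^{-\mathrm i\omega})-(1+r^l)\hat\phi_i(\omega)=r^l\sum_{t\ge0}(\Phi_tr^{-t})\,r^{|t-l|}e^{-\mathrm i\omega t}.$$
The last sum is the convolution of the boundary values of $\Phi(w/r)$ with a modulated Poisson kernel, so its modulus is at most $1$. Thus $|\hat\phi_i|\le1$ and $|\hat\phi_i(\omega)-\Phi(e^{-\mathrm i\omega})|\le2e^{-5\Lambda}$. This proves the first two claims.

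Since $|1-e^{-\zeta}|\le|\zeta|$ for $\operatorname{Re}\zeta\ge0$, we also have
$$|1-\hat\phi_i(\omega)|\le2e^{-5\Lambda}+\frac{Cd\Lambda^2}m\sum_{\theta\in B_i}\frac1{1/m+|\omega-\theta|}.$$
By (ii), the terms with $|\omega-\theta|>(\log n)^5/m$ contribute at most $Cd\Lambda^2/(\log n)^3\le1/\log n$. Integrate the other terms against $|\hat x|^2$, substitute $\omega=\theta+\alpha$, and use (iii). As $|1-\hat\phi_i|^2\le2|1-\hat\phi_i|$, we obtain
$$\|x-\phi_i*x\|_2^2\le4e^{-5\Lambda}+\frac2{\log n}+C(\log\log n)^2(\log n)^{-11\epsilon}\le C(\log n)^{-5\epsilon}.$$
Finally, $\|x-\phi*x\|_2\le\sum_i\|x-\phi_i*x\|_2$, because every $\phi_i$ acts as a contraction. ∎

**Lemma 3.5.** *Let $R=(\log n)^{2\epsilon}$. For $z\in\mathbb R^m$ and $y=(Hz)_{[1,n/4]}$,*
$$\|\phi*z\|_2\le Rn^{-1/2}\|y\|_2,\qquad\|\widehat{\phi*z}\|_\infty\le Rn^{-1/2}\|y\|_1 .$$

**Proof.** Put $z_d=z$ and $y_d=y$, and let $z_i=\phi_i*z_{i+1}$ and $y_i=\phi_i*y_{i+1}$. By causality, $y_i=h*z_i$ on $(m,n/4]$.

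Let $b$ be a good band of level $i$. By Lemma 2.5, a $b$-narrow unit vector $f$ has $\|(h*f)_I\|_1\ge\delta_in/2$. So every $f\in\mathcal P_M$, narrow or not, satisfies
$$\|f\|_2\le2\delta_i^{-1}n^{-1/2}\|(h*f)_I\|_2+\eta_i^{-1}\|f-\Pi_bf\|_2.\tag{3.2}$$
Apply this to $f_b=\psi_b*z_i$, for which $h*f_b=\psi_b*y_i$ on $I$.

Each $\omega\in[0,\pi]\setminus S_i$ has a good band $b$ with $|\hat z_i(\omega)|\le2|\hat f_b(\omega)|$, and $|\hat z_i|$ is even. Summing the squares of (3.2) over the good bands and using (2.3) gives the case $p=2$ of
$$\|\hat z_i1_{S_i^c}\|_p\le C\sqrt{\Lambda_i}\,\big(\delta_i^{-1}n^{-1/2}\|\hat y_i\|_p+\eta_i\|\hat z_i\|_p\big).$$
The case $p=\infty$ follows from $|\hat f_b|\le C\sqrt m\,\|f_b\|_2$, from (3.2), and from the last line of (2.3).

Absorb the last term and use $|\hat y_i|\le|\hat y|$. For $p=2$ and $p=\infty$ we get
$$\|\hat z_i\|_p\le2\|\hat z_i1_{S_i}\|_p+C\sqrt{\Lambda_i}\,e^{\Lambda_i}n^{-1/2}\|\hat y\|_p .$$
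The first term on the right vanishes for $i=d$, and is at most $6e^{-5\Lambda_i}\|\hat z_{i+1}\|_p$ for $i<d$. Since $\Lambda_{i+1}=2\Lambda_i$, downward induction gives $\|\hat z_i\|_p\le e^{2\Lambda_i}n^{-1/2}\|\hat y\|_p$. Take $i=0$ and note that $\|\hat y\|_\infty\le\|y\|_1$. ∎

**Proof of Theorem 3.1.** Let $J=(n/2,n]$, and condition on $h'$ as in Lemma 3.3. Suppose $v=Hz\in\mathcal C$ and put $z_0=\phi*z$. On $J$ we have $\phi*v=h''*z_0$. By Lemma 3.4,
$$\|v_J\|_2^2\le(\log n)^{-\epsilon}+\langle v_J,h''*z_0\rangle.\tag{3.3}$$
With $\gamma_j''$ defined from $h''$ as in (2.2),
$$\langle v_J,h''*z_0\rangle=N^{-1/2}\sum_j\gamma_j''\,\hat z_0(\theta_j)\,\overline{\widehat{v_J}(\theta_j)}.\tag{3.4}$$

The real and imaginary parts of $\widehat{v_J}(\theta_j)$ have the form $\langle X_j,v\rangle$ with $X_j\in[-1,1]^n$. By Lemma 3.5 and the Hahn–Banach theorem, those of $\sqrt n\,R^{-1}\hat z_0(\theta_j)$ have the form $\langle X_j',v\rangle$. Here $X_j'\in[-1,1]^n$ is supported in $[1,n/4]$ and is determined by $h'$, the same vector serving for all $z$. By Parseval's identity and Lemma 3.5,
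$$\sum_j\langle X_j,v\rangle^2\le N,\qquad\sum_j\langle X'_j,v\rangle^2\le N .$$

Pair $j$ with $N-j$ in (3.4), expand into real and imaginary parts, and polarize the products. This writes (3.4) as a combination of a bounded number of sums
$$\sum_{0\le j\le N/2}g_j\big\langle\tfrac12(X_j\pm X_j'),v\big\rangle^2,$$
with positive coefficients at most $CR/n$. In each sum the $g_j$ are independent centred Gaussian variables of variance at most $1$, and they are independent of $h'$.

Apply Lemma 3.2 with $\tau=(\log n)^{-3\epsilon}$ and $\zeta_j=\tau g_j-6\tau^2$. The moment condition holds because $\zeta_j+\tau|\zeta_j|\le\tau g_j+\tau^2|g_j|-3\tau^2$, and $\tau g_j+\tau^2|g_j|$ is $\frac32\tau$-Lipschitz with mean at most $\tau^2$. With high probability, simultaneously for all such $v$, the quantity (3.4) is then at most
$$\frac{CR}n\big(\tau n+\tau^{-3}k\log n\log\log n\big)\le C(\log n)^{-\epsilon}\log\log n .$$

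By (3.3), $\|v_J\|_2=o(1)$ uniformly over the vectors $v\in\mathcal C$ in the range of $H$. Reversing the order of both the rows and the columns preserves the law of $H$, so the same holds for the set $n+1-J$. The two sets cover $[1,n]$. Hence no such $v$ is a unit vector. ∎

**Proof of Theorem 2.1(b).** By Theorem 3.1 and Cauchy–Schwarz, (2.8) holds for $|K|\le k/16$. Apply Theorem 2.2. ∎

## 4. With a Burst of Outliers

The upper bound needs only consecutive outliers.

**Theorem 4.1.** *If $L$ and $\lambda$ are large, then with high probability*
$$k^*(H)\le C\big(m+ne^{-(2-7\epsilon)\lambda}\big).$$

Following Onatski and Kargin [16], we search many disjoint bands for an exceptional one. We look for a band in which the input resembles a short tone, and isolate it with a Dolph–Chebyshev window [7]. This window is asymptotically extremal in Lemma 2.4.

**Proof.** Since $\lambda\ge1$, we have $m\ge n/\log n\to\infty$. Let
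$$\Lambda=(1-3\epsilon)\lambda,\qquad m_1=\lfloor(1-\epsilon)m\rfloor,\qquad a=2\Lambda/m_1,\qquad\sigma(\omega)=\Lambda\sqrt{1-\omega^2/a^2}.$$
With $T_{m_1}$ the Chebyshev polynomial, put $F(\omega)=T_{m_1}\big(\cos(\omega/2)/\cos(a/2)\big)$. Then $e^{-\mathrm im_1\omega/2}F$ is the transform of an element of $\mathcal P_{m_1}$. We have $|F|\le1$ for $a\le|\omega|\le\pi$, and $F=\cosh\big((1+O(a^2))\sigma(\omega)\big)$ for $|\omega|\le a$. Note that $\Lambda a^2\to0$.

Convolve this filter with the uniform probability vector of length $\lfloor1/a\rfloor\le\epsilon m$. The result $f\in\mathcal P_{m-1}$ satisfies
$$\hat f(0)\ge e^\Lambda/3,\qquad|\hat f(\omega)|\le\begin{cases}2e^{\sigma(\omega)},&|\omega|\le a,\\ Ca/|\omega|,&a<|\omega|\le\pi.\end{cases}\tag{4.1}$$

Let $k=\lceil2m+C_1n\lambda^3e^{-2\Lambda}\rceil$, with $C_1$ large. We will show that $k^*(H)\le k+m$, and may assume that $k+m\le n$.

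For a frequency $\theta$, define the tone $h_t^*=\sqrt{L/k}\,e^{\mathrm i\theta t}1_{[1,k]}(t)$. Its coefficients $\gamma_j^*$, defined as in (2.2), satisfy $\sum_j|\gamma_j^*|^2=L$. Let $E_\theta$ be the event
$$|\gamma_j-\gamma_j^*|\le e^{-\sigma(\theta_j-\theta)}\quad\text{for all }j\text{ with }|\theta_j-\theta|\le a .$$
At most $CL\Lambda$ indices are involved. If $[\theta-a,\theta+a]\subset(0,\pi)$, the corresponding $\gamma_j$ are independent standard complex Gaussians, and the $j$-th condition has probability at least $\exp(-2\sigma(\theta_j-\theta)-2|\gamma_j^*|^2-2)$.

Since $\sigma$ is unimodal,
$$\sum_j\sigma(\theta_j-\theta)\le\Lambda+\frac N{2\pi}\int_{-a}^a\sigma=\Lambda+\frac{N\Lambda^2}{2m_1}.$$
Therefore
$$P(E_\theta)\ge e^{-N\Lambda^2/m_1-CL\Lambda}\ge e^{-(1+3\epsilon)L\Lambda^2}\ge m^{-1+3\epsilon}.$$
There are at least $cm/\Lambda$ disjoint arcs of this kind, and their events are independent. With high probability some $E_\theta$ occurs and the bounds of Lemma 2.3 hold.

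For this $\theta$, put $z_t=f_te^{\mathrm i\theta t}$ and $v=Hz$. Apply (2.2) to $h-h^*$. By (4.1), the indices with $|\theta_j-\theta|\le a$ contribute at most $CL\Lambda$. Each arc of length $a$ carries $\sum|\gamma_j|^2\le CL\lambda^3$, so by (4.1) the other indices contribute at most $CL\lambda^3$. Hence
$$\|v-h^**z\|_1\le C\sqrt{nL\lambda^3}.$$

The sequence $h^**z$ is supported in $K=[1,k+m]$ and has modulus $\sqrt{L/k}\,\hat f(0)$ on $[m,k]$. Its $\ell_1$ norm is thus at least $\sqrt{kL}\,e^\Lambda/6$. For large $C_1$ this gives $\|v_K\|_1>2\|v_{K^c}\|_1$, and so
$$\|\operatorname{Re}v_K\|_1+\|\operatorname{Im}v_K\|_1>\|\operatorname{Re}v_{K^c}\|_1+\|\operatorname{Im}v_{K^c}\|_1 .$$
Either $\operatorname{Re}z$ or $\operatorname{Im}z$ violates the condition of Theorem 2.2. ∎

**Proof of Theorem 2.1(c).** For bounded $\lambda$ the claim is trivial. Let $m'=\lfloor n(\log\log n)^2/\log n\rfloor$. If $m\le m'$, apply Theorem 4.1. If $m>m'$, apply it to the first $m'$ columns of $H$. Their parameter is $\lambda'=(1+o(1))\log\log n$, so $e^{-(2-7\epsilon)\lambda'}\le1/\log n$.

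The final assertion of Theorem 2.1 follows from (a), (b) and (c), because $\lambda\to\infty$ and $\epsilon$ is arbitrary. ∎

## 5. With Both Outliers and Noise

The same numbers of outliers can be tolerated in the full model (1.2). No distributional assumption on $\mathbf w$ is needed.

**Theorem 5.1.** *For every $\epsilon\in(0,1)$ there are $L_0,c,C>0$ such that the following holds with high probability when $n\ge L_0m$. For all $\mathbf x$, all $\mathbf w$, and all $\mathbf e$ with at most*
$$n\max\{ce^{-(2+\epsilon)\lambda},(\log n)^{-1-\epsilon}\}$$
*non-zero entries, every solution $\hat{\mathbf x}$ of (1.3) satisfies*
$$\|H(\hat{\mathbf x}-\mathbf x)\|_1\le4\|\mathbf w\|_1,\qquad\|\hat{\mathbf x}-\mathbf x\|_2\le Ce^{(1+\epsilon)\lambda}\frac{\|\mathbf w\|_1}n .$$

**Proof.** Let $v=H(\hat{\mathbf x}-\mathbf x)$. By the proofs of Theorem 2.1(a) and (b), the bound (2.8) holds for the support of $\mathbf e$. Together with the optimality of $\hat{\mathbf x}$, it gives
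$$\|\mathbf e\|_1+\tfrac12\|v\|_1\le\|\mathbf e-v\|_1\le\|\mathbf e+\mathbf w-v\|_1+\|\mathbf w\|_1\le\|\mathbf e\|_1+2\|\mathbf w\|_1 .$$
This is the first bound. The second follows from Lemma 2.7, after adding columns if $m$ is small. ∎

## 6. Concluding Remarks

We have determined the leading term of $\log(1/\beta(H))$ for Gaussian Toeplitz matrices throughout the range $m\ll n\ll m\log m$. For $n$ a large multiple of $m$, the Toeplitz structure costs essentially one factor of $\log n$ in the number of correctable outliers, compared with independent entries.

The results are asymptotic, and we have made no attempt to obtain practical constants. They do not identify the limit of $\beta(H)$ when $\lambda$ stays bounded, or the lower-order factors beside $1/\log n$. The lower bounds do not cover $n/m$ close to $1$. The proofs use the independence of disjoint frequency bands, so binary inputs would need a further argument.

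## References

[1] L. Bako. On a class of optimization-based robust estimators. arXiv:1705.02837.

[2] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 65–70, 2014.

[3] W. Burstein, A. Iosevich and B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[4] W. Burstein, A. Iosevich and B. Krause. A hierarchical online-compression approach to proportional subsets of bounded orthonormal systems. arXiv:2610.39025.

[5] E. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51, 2005.

[6] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. STOC 2022; arXiv:2203.01599.

[7] C. L. Dolph. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34, 1946.

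[8] C. Dwork, F. McSherry and K. Talwar. The price of privacy and the limits of LP decoding. STOC 2007.

[9] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[10] O. Guédon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Majorizing measures and proportional subsets of bounded orthonormal systems. *Rev. Mat. Iberoam.* 24, 2008.

[11] I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA 2016.

[12] S. Karmalkar and E. Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055.

[13] J. Kim and J. Lavaei. System identification from partial observations under adversarial attacks. arXiv:2504.00244.

[14] F. Krahmer, S. Mendelson and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.* 67, 2014.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

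[16] A. Onatski and V. Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

[17] M. Talagrand. Selecting a proportion of characters. *Israel J. Math.* 108, 1998.

[18] W. Xu, E.-W. Bai and M. Cho. Outliers and random noises in system identification: a compressed sensing approach. arXiv:1207.4104. Journal version: *Automatica* 50(11), 2905–2911, 2014.
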